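# When a Learned Task Relationship Helps: A Sharp Noise Threshold for Distributed Networked Multi-task Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the scheme of Hong and Garcia, a task precision matrix is learned from the same noisy iterates that it regularizes. We ask whether this feedback loop can perform worse than using no task penalty, and answer for a continuous-time model of the scheme. In long-run mean squared gradient, the loop is harmless for every ground truth if and only if the penalty weight is at most half the smallest noise variance across node contrasts. Necessity holds when there are at least as many features as contrasts. With isotropic curvature and noise, a weight of one third of the noise variance secures half of the improvement of every fixed task relationship, including one chosen with knowledge of the truth. The factor one half is sharp. With a large weight, all models merge with positive probability, however different the tasks are. When the tasks are identical, the learned covariance solves a semidefinite complementarity problem determined by the noise and the network.

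## I. Introduction

Nodes that learn related models from streaming data can reduce their errors by sharing information. The relationship between their tasks is seldom known, so it is often estimated together with the models [2], [3]. An inaccurate relationship can leave the nodes worse off than no relationship at all. This is called *negative transfer*.

Hong and Garcia [1] proposed a two-timescale scheme, DAMTL, for data with individual and common noise. Nodes run constant-stepsize stochastic gradient descent (SGD). Messenger nodes fit a precision matrix to the current models and feed it back as a penalty. The analysis in [1] bounds the errors under the assumption that this matrix stays bounded. It does not show that the penalty helps.

For a fixed, known task graph, steady-state performance was characterized in [4]. The closest results for a learned graph are those of Wan and Vlaski [5], [6]. They estimate a Laplacian from non-cooperative iterates and then freeze it. Their error bounds assume a Gaussian prior, a small stepsize and many features. In batch estimation, Efron and Morris [7] proved that shrinkage by an estimated precision matrix dominates the unshrunk estimator of a Gaussian mean matrix. A version in the semidefinite order appears in [8], and adaptive guarantees for general losses appear in [9]. In none of these results is the relationship continually refitted to stochastic iterates that it has already shrunk.

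We treat this closed loop, with no prior on the ground truth and no boundedness assumption. We obtain:

1. an exact condition for the absence of negative transfer (Theorem 1);
2. boundedness on one side of the threshold and collapse on the other (Theorem 2);
3. a sharp comparison with every fixed task relationship (Theorem 3);
4. the relationship learned from noise alone (Theorem 4).

Several ideas are borrowed. The risk identity in Theorem 1 is a dynamic analogue of Stein's unbiased risk estimate [10] and extends a fluctuation–dissipation relation of Yaida [11]. The equation for the squared precision matrix is a noise-broken conservation law of the kind studied in [12]. We use the Poisson-equation and attractor methods of stochastic approximation [13], [14]. The Lyapunov function for Theorem 4 is the score-matching objective [15], and the complementarity problem was studied by Gowda and Song [16]. At one isotropic noise level, which lies exactly on our threshold, the dynamics reduce to Langevin empirical Bayes [17], [18].

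Section II gives the model, Section III the results, and Section IV two examples. Proofs are in the Appendix.

## II. Data and Processing Model

### A. Models and Contrasts

There are $N\ge2$ nodes with models $w_i\in\mathbb R^p$. Let $W=[w_1,\dots,w_N]$ and let $x\in\mathbb R^{Np}$ stack its columns. Put $n=N-1$, and let the columns of $U\in\mathbb R^{N\times n}$ be an orthonormal basis of the contrast space $\mathbf 1^\perp$.

For a symmetric $n\times n$ matrix $\Gamma$, write $\hat\Gamma=U\Gamma U^\top\otimes I_p$. For a symmetric $Np\times Np$ matrix $V$, define the symmetric $n\times n$ matrix $\mathcal P(V)$ by
$$p\operatorname{tr}(\Gamma\,\mathcal P(V))=\operatorname{tr}(\hat\Gamma V)\quad\text{for all symmetric }\Gamma .$$
Thus $\mathcal P$ averages over features and restricts to contrasts. The empirical task covariance is
$$S(x)=\mathcal P(xx^\top)=U^\top W^\top WU/p .$$

### B. Continuous-Time Dynamics

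We study
$$dx_t=-\big[H(x_t-x^*)+\delta\hat\Theta_tx_t\big]dt+Q^{1/2}dB_t, \tag{1}$$
$$d\Theta_t=\beta_t\big[\Theta_t^{-1}-S(x_t)-b_t(\Theta_t-I)\big]dt, \tag{2}$$
from any deterministic $x_0$ and $\Theta_0\succ0$. Here $B$ is a standard Brownian motion.

The matrix $H$ collects the expected loss Hessians and the consensus Laplacian, weighted by their update rates. The vector $x^*$ is the rest point of these terms. It is the ground truth when tasks agree within groups, or when there is no consensus penalty. We allow any $x^*$ and put $\Sigma=S(x^*)$.

The matrix $Q$ is the covariance of the individual and common gradient noise. It is proportional to the inner stepsize $\gamma$. In the notation of [1], $\delta=2\delta_2\phi>0$, where $\delta_2$ is the task penalty and $\phi$ its update rate.

Equations (1)–(2) are the diffusion model of [1] with three specializations:

- The messengers share one precision matrix, and all nodes apply it at the same rate.
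- The outer gradient is random only through $S(x_t)$.
- The ridge target is $I$, as in the temperature experiment of [1].

The precision matrix of [1] is $N\times N$. If $\mathbf 1$ is initially an eigenvector, it remains one and its eigenvalue never affects the nodes. Our $\Theta$ is the complementary block.

### C. Standing Assumptions

We assume $Q\succ0$ and $H+H^\top\succeq2\kappa I$ for some $\kappa>0$. The stepsize $\beta_t$ is positive, $C^1$ and nonincreasing, with
$$\tau_t:=\int_0^t\beta_s\,ds\to\infty,\qquad\int_0^\infty\beta_s^2\,ds<\infty .$$
The ridge weight $b_t\ge0$ is continuous, nonincreasing and tends to zero.

These conditions cover the $1/t$ stepsize in the experiments of [1]. The theorems of [1] instead take $\tau_t$ bounded, so that adaptation of $\Theta$ eventually stops.

## III. Convergence Analysis

### A. Preliminary

We average on the messengers' clock: $\langle f\rangle_t=\tau_t^{-1}\int_0^t\beta_sf_s\,ds$. The results are governed by the matrix
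$$\boxed{R=\mathcal P(Q)-2\delta I .}$$

### B. Negative Transfer

Define the risk $r_t=\langle|H(x-x^*)|^2\rangle_t$. Suppose $H$ is symmetric, as for an undirected graph with equal exchange rates within groups. Then $r_t$ is the mean squared gradient of the inner objective without its task penalty. For $H=hI$, it is proportional to the time average of the regularity measure $\frac12|x-x^*|^2$ of [1]. Without the task penalty, its limit is
$$r^0=\tfrac12\operatorname{tr}(HQ).$$

**Theorem 1.** *Let $H$ be symmetric. Almost surely,*
$$r_t=r^0-\frac{p\delta}{2}\langle\operatorname{tr}R\Theta\rangle_t-p\delta^2\Big(\frac{\operatorname{tr}\Theta_t^3}{3\tau_t}+\langle b\operatorname{tr}(\Theta^3-\Theta^2)\rangle_t\Big)+O(\tau_t^{-1/2}). \tag{3}$$

*(a) If $R\succeq0$, then for every $x^*$, almost surely,*
$$\limsup_{t\to\infty} r_t\le r^0-\frac{p\delta\,(\operatorname{tr}R^{1/2})^2}{4\big(\operatorname{tr}\Sigma+r^0/(p\kappa^2)\big)} .$$

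*(b) If $R\not\succeq0$ and $p\ge n$, there is an $x^*$ such that, from every initial condition, $\liminf r_t>r^0$ with positive probability.*

*Proof.* See Appendix B.

The curvatures and noise correlations are arbitrary, and part (a) has no dimension condition. Writing $Q=\gamma Q_0$, the condition $R\succeq0$ becomes
$$4\delta_2\phi\le\gamma\,\lambda_{\min}(\mathcal P(Q_0)).$$
The task penalty must therefore shrink with the inner stepsize. Adding common noise increases $Q_0$ and preserves the condition.

### C. Boundedness and Collapse

The next result does not require $H$ to be symmetric. For a partition of the nodes into groups, let $\Pi$ be the projection for which $\hat\Pi$ subtracts the group means.

**Theorem 2.**

*(a) If $R\succ0$, there is a deterministic $K$ such that, almost surely, $K^{-1}I\preceq\Theta_t\preceq KI$ for all large $t$.*

*(b) If $R\prec0$, then for every $x^*$ and every initial condition, with positive probability,*
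$$\lambda_{\min}(\Theta_t)\to\infty,\qquad\langle S\rangle_t\to0,\qquad\liminf r_t\ge\kappa^2p\operatorname{tr}\Sigma .$$

*(c) Suppose $\Pi\ne0$, $\hat\Pi x^*=0$ and $\hat\Pi H=\hat\Pi H\hat\Pi$. If $\operatorname{tr}(\Pi R)\le0$, then $\Theta_t$ is almost surely unbounded.*

*Proof.* See Appendix C.

Part (b) gives arbitrarily large negative transfer, even among ground truths that are constant on groups. We claim no lower bound on its probability.

The structural conditions in (c) hold when the nodes of each group share a task and a rate-weighted Hessian. In that setting, with $\delta$ fixed and $\tau_t\to\infty$, boundedness fails for every sufficiently small $\gamma$.

### D. Comparison with the Best Task Relationship

For the remaining results we assume equal, isotropic curvature:
$$H=(hI+L)\otimes I_p,\qquad L\mathbf 1=0. \tag{4}$$
Put $J=U^\top(hI+L)U$, so that $J+J^\top\succeq2\kappa I$.

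For fixed $\Theta\succeq0$, let $\mathcal E(\Theta)$ be the stationary mean of $S(x-x^*)$ under (1). This is the error matrix of the contrasts, including both bias and variance. The improvement due to $\Theta$ is $\mathcal E(0)-\mathcal E(\Theta)$.

**Theorem 3.** *Assume (4) with $L$ symmetric. Let $\mathcal P(Q)=\sigma^2I$ and $\alpha:=2\delta/\sigma^2<1$. For every $x^*$, there is a $\Theta_*\succ0$, independent of the initial condition, such that almost surely*
$$\Theta_t\to\Theta_*,\qquad\langle S(x-x^*)\rangle_t\to\mathcal E(\Theta_*).$$
*For every $\Theta\succeq0$,*
$$\mathcal E(0)-\mathcal E(\Theta_*)\ \succeq\ \frac{4\alpha(1-\alpha)}{(2-\alpha)^2}\,\big(\mathcal E(0)-\mathcal E(\Theta)\big). \tag{5}$$
*On every such network with $N\ge3$, no larger constant works for all $x^*$. The constant is maximized at $\delta=\sigma^2/3$, where it equals $1/2$.*

*Proof.* See Appendix D.

Because (5) is a matrix inequality, one run competes on every contrast with the relationship that is best for that contrast. The penalty does not affect the network mean, so taking traces gives the same guarantee for the regularity measure of [1]. The noise assumption allows common noise that enters all nodes equally.

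### E. What Is Learned from Noise Alone

We now allow arbitrary $Q$ and nonsymmetric $L$, and take all tasks to be identical.

**Theorem 4.** *Assume (4) and $\Sigma=0$. There is a unique pair of symmetric matrices satisfying*
$$C_*\succeq0,\qquad X_*=JC_*+C_*J^\top-R\succeq0,\qquad C_*X_*=0. \tag{6}$$
*Almost surely:*

1. *$\langle\|\Theta^{-1}-C_*\|\rangle_t\to0$ and $\langle S\rangle_t\to C_*$.*
2. *If $C_*\succ0$, then $\Theta_t\to C_*^{-1}$. Otherwise $\Theta_t$ is unbounded.*
3. *If $\int_0^\infty\beta_tb_t\,dt<\infty$, then $\delta\Theta_t^2/\tau_t\to X_*$.*

**Corollary 1.** *In Theorem 4, $\Theta_t$ is bounded if and only if*
$$C_0:=\int_0^\infty e^{-sJ}Re^{-sJ^\top}ds\succ0 .$$
*If $L=0$, then $C_*=R_+/(2h)$, where $R_+$ is the positive part of $R$.*

*Proof.* See Appendix E for both statements.

## IV. Closed-Form Illustration

### A. Size of the Improvement

Take $L=0$, $h=1$, $\sigma^2=2$ and $\delta=2/3$. Consider an eigenvector of $\Sigma$ with eigenvalue $s$. By Appendix D, the limiting error along it is $1-T/3$, where $T>0$ solves $T^2+(3s-1)T=2$.

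| $s$ | 0 | 1/3 | 1 | 3 | 10 |
|---|---|---|---|---|---|
| No task penalty | 1 | 1 | 1 | 1 | 1 |
| Learned relationship | 0.333 | 0.529 | 0.756 | 0.919 | 0.977 |
| Infimum over fixed relationships | 0 | 0.333 | 0.750 | 0.917 | 0.975 |
| On the collapse event, if instead $\delta>1$ | 0 | 0.333 | 1 | 3 | 10 |

### B. One Common Noise Factor

In Theorem 4, let $\mathcal P(Q)=\sigma^2I+\lambda vv^\top$ with $|v|=1$, $\lambda\ge0$ and $\sigma^2<2\delta$. If $L=0$, then
$$C_*=\frac{(\sigma^2+\lambda-2\delta)_+}{2h}\,vv^\top .$$
The scheme thus reports a strong common noise factor as a difference between identical tasks.

For general $L$, the matrix $C_0$ is $\lambda$ times the controllability Gramian of $(-J,v)$, minus a fixed positive definite matrix. Sufficiently strong common noise therefore keeps $\Theta_t$ bounded exactly when $(J,v)$ is controllable.

## V. Conclusion

The safety of a learned task penalty is decided by its weight relative to the gradient noise. Below the threshold, the closed loop improves on the same network without the penalty, for every ground truth. In the isotropic case it can secure half of the best possible improvement.

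These are statements about (1)–(2) at a fixed inner stepsize. They do not cover delayed messengers or the discrete recursion, which the diffusion ceases to approximate once $\gamma\delta\|\Theta\|$ is of order one. We also leave open whether $\Theta_t$ converges for general $H$, $Q$ and $x^*$ when $R\succ0$. Theorem 1 does not need that convergence.

## VI. Appendix

### A. Preliminary

A prime denotes $d/d\tau=\beta_t^{-1}d/dt$, and $\|\cdot\|$ is the operator norm. The constant $K$ may change between occurrences. An extreme eigenvalue of a $C^1$ symmetric path $Y$ is locally Lipschitz. Its derivative is $v^\top Y'v$ almost everywhere, for a corresponding unit eigenvector $v$.

**Lemma 1.** *The solution exists for all time, with $\Theta_t\succ0$ and*
$$\|\Theta_t\|^2\le K(1+\tau_t),\qquad b_t\|\Theta_t\|\le K\sqrt{b_t}. \tag{7}$$
*For each $k\ge2$ and $a>0$, there is a $K_{k,a}$ independent of $s$ such that, on $\{|x_s|+\|\Theta_s^{-1}\|\le a\}$,*
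$$\sup_{t\ge s}\mathbb E\big[|x_t|^k+\|\Theta_t^{-1}\|^k\,\big|\,\mathcal F_s\big]\le K_{k,a}.$$

*Proof.* For $\lambda=\|\Theta\|$, equation (2) gives
$$(\lambda^2)'\le2-2b\lambda^2+2b\lambda\le2+b_0-b\lambda^2 .$$
This proves the first bound in (7). Since $b$ is nonincreasing, it also gives $b_t\lambda_t^2\le\max(b_0\lambda_0^2,2+b_0)$, which proves the second.

The inner product of $x$ with the drift in (1) is at most $-\kappa|x|^2+K|x|$, uniformly in $\Theta\succeq0$. Itô's formula then bounds all moments of $x$ uniformly in time.

Finally, $c=\|\Theta^{-1}\|$ satisfies $c'\le c^2(\|S\|-c)+b_0c$. Young's inequality gives $(c^k)'\le K(1+\|S\|^{k+2})-c^k$, which bounds its moments. Applied up to exit times, these estimates also exclude explosion and loss of definiteness. ∎

For frozen $\Theta$, put $A=H+\delta\hat\Theta$ and let $\mathcal A$ be the generator of (1). Its invariant law is $\pi_\Theta=N(m,V)$, where $m=A^{-1}Hx^*$ and $AV+VA^\top=Q$. Write $\bar f=\pi_\Theta f$.

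Call $f(\Theta,x)$ *tame* if it is a polynomial of degree at most two in $x$, whose coefficients are bounded $C^1$ functions of $\Theta\succ0$ with bounded derivatives. For a process $\xi$, put
$$\omega_s=\sup_{s\le u\le v}\Big\|\int_u^v\xi\,d\tau\Big\| .$$
Call $\xi$ *negligible* if both of the following hold:

- $\omega_s\to0$ almost surely.
- For each $a$, on $\{|x_s|+\|\Theta_s^{-1}\|\le a\}$, the quantity $\mathbb E[\omega_s\mid\mathcal F_s]$ has a deterministic bound tending to zero as $s\to\infty$.

Write $f\simeq g$ if $f-g$ is negligible along the trajectory.

**Lemma 2.** *If $f$ is tame, then $\mathcal Af\simeq0$ and $f\simeq\bar f$. Moreover, $\beta_t(1+|x_t|^2)\to0$ almost surely.*

*Proof.* Let $\eta_s=\beta_s^2+\int_s^\infty\beta^2dt$, which tends to zero. Itô's formula gives
$$\mathcal Af\,d\tau=d(\beta f)-\dot\beta f\,dt-\beta^2\,\partial_\Theta f[\Theta']\,dt-\beta\,\nabla_xf^\top Q^{1/2}dB .$$
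By Lemma 1, the two middle terms have expected total variation $O(\sqrt{\eta_s})$ on $[s,\infty)$. The martingale has expected quadratic variation $O(\eta_s)$.

For the boundary term, the process $\beta^2(1+|x|^2)^2$ has drift at most $K\beta^2$. Its martingale part has expected quadratic variation $O(\int_s^\infty\beta^4dt)=O(\eta_s^2)$. Doob's inequality gives
$$\mathbb E\sup_{t\ge s}\beta_t^2(1+|x_t|^2)^2=O(\eta_s),\qquad\text{and hence}\qquad\mathbb E\,\omega_s=O(\sqrt{\eta_s}).$$
Both suprema decrease in $s$, so they tend to zero almost surely. The same estimates hold conditionally, by Lemma 1. Thus $\mathcal Af\simeq0$.

Next, with $z=x-m$, write $f-\bar f=z^\top Fz-\operatorname{tr}(FV)+g^\top z$, where $F$ is symmetric. Then $f-\bar f=-\mathcal A\psi$ for
$$\psi=z^\top\Psi z+g^\top A^{-1}z,\qquad A^\top\Psi+\Psi A=F .$$
Since $\|e^{-sA}\|\le e^{-\kappa s}$, the inverses of $A$ and of its Lyapunov operators are bounded uniformly in $\Theta$. So are their derivatives, because these operators are affine in $\Theta$. Hence $\psi$ is tame and the first part applies. ∎

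**Balance equations.** Define the tame function
$$G(x)=\mathcal P\big(H(x-x^*)x^\top+x(x-x^*)^\top H^\top\big).$$
Direct calculation gives
$$\mathcal AS=\mathcal P(Q)-G-\delta(\Theta S+S\Theta),$$
$$(\Theta^2)'=2I-(\Theta S+S\Theta)-2b(\Theta^2-\Theta).$$
The term $\Theta S+S\Theta$ is not tame, but it can be eliminated between these equations. Lemma 2 and $\pi_\Theta\mathcal AS=0$ yield
$$\Theta'\simeq\Theta^{-1}-\bar S-b(\Theta-I), \tag{8}$$
$$\delta(\Theta^2)'\simeq\bar G-R-2\delta b(\Theta^2-\Theta), \tag{9}$$
$$\bar G-R=\delta(2I-\Theta\bar S-\bar S\Theta). \tag{10}$$
Both $\bar S$ and $\bar G$ are bounded, so (10) gives $\operatorname{tr}(\Theta\bar S)\le K$. Together with Cauchy–Schwarz, this implies
$$\bar S\preceq K\Theta^{-1},\qquad|v^\top\bar Gv|\le K|\bar S^{1/2}v|\quad\text{for }|v|=1. \tag{11}$$

**Lemma 3.** *Let $y$ be locally absolutely continuous, $\xi$ negligible and $c>0$. Suppose that on a given path, $y'\le-c+\xi$ at almost every time in $[s,t_1)$ where $y>a$. Then $y\le\max(a,y_s)+\omega_s$ on $[s,t_1)$. If $t_1=\infty$, then $\limsup y\le a$, outside a null set.*

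*Proof.* For the first claim, integrate from the last time at which $y\le a$, or from $s$ if there is none. If $t_1=\infty$, then $\tau_t\to\infty$ forces $y\le a$ at arbitrarily late times. Apply the first claim from those times. ∎

**Lemma 4.** *Fix $x^\circ$, and let $\Theta^\circ$ solve (2) from $\Theta_0$ with $x\equiv x^\circ$. For every $s>0$, each neighborhood of $(x^\circ,\Theta^\circ_s)$ contains $(x_s,\Theta_s)$ with positive probability. If $S(x^\circ)\succ0$, then $\Theta_s^\circ\to S(x^\circ)^{-1}$. If $x^\circ=0$, then $\lambda_{\min}(\Theta^\circ_s)\to\infty$.*

*Proof.* Since $Q\succ0$, a continuous driving path can move $x$ along a segment to $x^\circ$ in arbitrarily short time and hold it there. The noise is additive, so the solution depends continuously on the driving path. Wiener measure has full support, which proves the first claim.

If $S(x^\circ)\succ0$, put $\Theta_\infty=S(x^\circ)^{-1}$ and $\Delta=\Theta^\circ-\Theta_\infty$. Then
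$$\tfrac12(\|\Delta\|_F^2)'\le-\frac{\|\Delta\|_F^2}{\|\Theta_\infty\|(\|\Theta_\infty\|+\|\Delta\|_F)}+Kb,$$
so $\Delta\to0$. If $x^\circ=0$, each eigenvalue solves $\lambda'=1/\lambda-b(\lambda-1)$. It tends to infinity because $b\to0$. ∎

### B. Proof of Theorem 1

**The identity.** Put $\ell=\frac12(x-x^*)^\top H(x-x^*)$ and $\rho=\frac\delta2x^\top\hat\Theta x$. The drift in (1) is $-\nabla\ell-\nabla\rho$. Applying Itô's formula to the *difference* $\psi=\ell-\rho$ cancels the cross terms:
$$d\psi=\Big[|\nabla\rho|^2-|\nabla\ell|^2+r^0-\frac{p\delta}2\operatorname{tr}(\Theta\mathcal P(Q))-\frac{p\delta\beta}2\operatorname{tr}(S\Theta')\Big]dt+\nabla\psi^\top Q^{1/2}dB .$$
By (2),
$$|\nabla\rho|^2=p\delta^2\operatorname{tr}(\Theta^2S)=p\delta^2\Big[\operatorname{tr}\Theta-\tfrac13(\operatorname{tr}\Theta^3)'-b\operatorname{tr}(\Theta^3-\Theta^2)\Big].$$
Substitute this, multiply by $\beta$, integrate and divide by $\tau_t$. The result is (3), provided that three integrals are almost surely $O(\sqrt{\tau_t})$.

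- By (7), $|\psi|\le K\sqrt{1+\tau}\,(1+|x|^2)$. Both $\sup\beta(1+|x|^2)$ and $\int_0^\infty|\dot\beta|(1+|x|^2)dt$ are finite by Lemmas 1 and 2. Integration by parts gives $\int_0^t\beta\,d\psi=O(\sqrt{\tau_t})$.
- The integral $\int_0^\infty\beta^2|\operatorname{tr}(S\Theta')|dt$ has finite expectation by Lemma 1.
- The martingale $\int\beta(1+\tau)^{-1/2}\nabla\psi^\top Q^{1/2}dB$ is bounded in $L^2$. Kronecker's lemma gives $\int_0^t\beta\nabla\psi^\top Q^{1/2}dB=o(\sqrt{\tau_t})$.

**(a)** Since $\theta^3-\theta^2\ge-1$ for $\theta\ge0$, and $\langle b\rangle_t\to0$, identity (3) gives
$$r_t\le r^0-\tfrac{p\delta}2\langle\operatorname{tr}R\Theta\rangle_t+o(1). \tag{12}$$
In particular, $\limsup\langle|x-x^*|^2\rangle_t\le r^0/\kappa^2$.

Integrating (2) and using (7) gives $\langle\Theta^{-1}-S\rangle_t\to0$. Since $\operatorname{tr}S\le2\operatorname{tr}\Sigma+2|x-x^*|^2/p$,
$$\limsup\langle\operatorname{tr}\Theta^{-1}\rangle_t\le2\operatorname{tr}\Sigma+2r^0/(p\kappa^2).$$
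Cauchy–Schwarz gives $(\operatorname{tr}R^{1/2})^2\le\langle\operatorname{tr}R\Theta\rangle_t\langle\operatorname{tr}\Theta^{-1}\rangle_t$. Inserting both bounds in (12) proves (a).

**(b)** Choose $\Gamma\succ0$ with $\operatorname{tr}R\Gamma<0$. Let $\mathcal B$ be a closed Frobenius ball of radius $\varepsilon$ about $\Gamma$, so small that $\Xi\succ0$ and $\operatorname{tr}R\Xi\le-c<0$ for all $\Xi\in\mathcal B$. Since $p\ge n$, some $z$ has $S(z)=\Gamma^{-1}$. Set
$$x^*=\lambda z,\qquad\Xi=\lambda^2\Theta,\qquad y=\|\Xi-\Gamma\|_F^2 .$$
Apply Lemma 2 to $\operatorname{tr}((\Xi-\Gamma)S)$, multiplied by a smooth cutoff equal to one on $\mathcal B$. While $\Xi\in\mathcal B$,
$$y'=2\lambda^4\operatorname{tr}\big((\Xi-\Gamma)(\Xi^{-1}-\lambda^{-2}\bar S)\big)+O(b)+\xi,$$
with $\xi$ negligible.

As $\lambda\to\infty$, we have $m/\lambda\to z$ and $V$ stays bounded. Hence $\lambda^{-2}\bar S\to\Gamma^{-1}$ uniformly on $\mathcal B$. Also, $\operatorname{tr}((\Xi-\Gamma)(\Xi^{-1}-\Gamma^{-1}))<0$ for $\Xi\ne\Gamma$. We can therefore fix $\lambda$ and $c_1>0$ such that, at all large times, $y'\le-c_1+\xi$ whenever $\varepsilon^2/4\le y\le\varepsilon^2$.

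For large $s$, Lemma 4 with $x^\circ=x^*$ gives positive probability to $\{y_s<\varepsilon^2/4,\ |x_s-x^*|<1\}$. Given this event, Markov's inequality gives $\omega_s<\varepsilon^2/2$ with probability at least $1/2$. Lemma 3 then keeps $\Xi$ in $\mathcal B$ forever. On these paths $\Theta$ is bounded, and (3) yields
$$\liminf r_t\ge r^0+\frac{p\delta c}{2\lambda^2}.\qquad∎$$

### C. Proof of Theorem 2

Let $\xi$ be the left side of (9) minus its right side.

**(a)** Put $E_t=\int_t^\infty\xi\,d\tau$ and $Y=\delta\Theta^2+E$. Then $E_t\to0$, and $Y'$ equals the right side of (9). Let $y=\lambda_{\max}(Y)$, with unit eigenvector $v$.

If $\|E\|\le1\le y$, then $\delta\|\Theta\|^2\le2y$ and $yv=\delta\Theta^2v+Ev$. By (11),
$$|\bar S^{1/2}v|\le K(\|\Theta\|^{3/2}+1)/y\le Ky^{-1/4}.$$
Using $\Theta-\Theta^2\preceq I/4$, we obtain
$$y'\le-\lambda_{\min}(R)+Ky^{-1/4}+\delta b/2 .$$
Thus $\limsup y$ has a deterministic bound.

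For $\lambda=\lambda_{\min}(\Theta)$, we have $\lambda'\ge1/\lambda-\operatorname{tr}S-b\|\Theta\|$, and $\operatorname{tr}S\simeq\operatorname{tr}\bar S\le K$. Lemma 3, applied to $-\lambda$, gives the lower bound.

**(b)** Choose $c>0$ with $R\preceq-3cI$. By (11), there is an $a>0$ such that $\delta\Theta^2\succeq aI$ implies $\|\bar G\|\le c$. For large $s$, we have $2b_s(a+3)\le c$. By Lemma 4 with $x^\circ=0$ and the negligibility of $\xi$, the event
$$\{|x_s|<1,\quad\delta\Theta_s^2\succ(a+2)I,\quad\omega_s\le1\}$$
then has positive probability.

On this event, put $y_t=\lambda_{\min}\big(\delta\Theta_t^2-\int_s^t\xi\,d\tau\big)$. Whenever $y\ge a+1$, equation (9) gives
$$y'\ge2c-2b(y+1).$$
Hence $y$ never falls below $a+2$, and $y\to\infty$ because $b\to0$. It follows that $\lambda_{\min}(\Theta_t)\to\infty$. By (11), $\bar S\to0$, so $\langle S\rangle_t\to0$. The risk bound follows from
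$$|H(x-x^*)|\ge\kappa\sqrt p\,\big|\sqrt{\operatorname{tr}\Sigma}-\sqrt{\operatorname{tr}S}\big| .$$

**(c)** The hypotheses give
$$\operatorname{tr}(\Pi G)=\tfrac2p\,x^\top\hat\Pi H\hat\Pi x\ge2\kappa\operatorname{tr}(\Pi S).$$
On almost every bounded path, (8) and (9) imply $\langle\bar S-\Theta^{-1}\rangle_t\to0$ and $\langle\bar G\rangle_t\to R$. Therefore $\operatorname{tr}(\Pi R)\ge2\kappa\operatorname{tr}\Pi/\sup_t\|\Theta_t\|>0$, a contradiction. ∎

### D. Proof of Theorem 3

Under (4), the matrix $Z=U^\top W^\top/\sqrt p$ has drift $-J(Z-Z^*)-\delta\Theta Z$, where $Z^*$ corresponds to $x^*$. Also $S=ZZ^\top$. Put $M=(J+\delta\Theta)^{-1}$. Under $\pi_\Theta$, the mean of $Z$ is $MJZ^*$ and its centered second moment is $\sigma^2M/2$. Thus
$$\bar S=\tfrac{\sigma^2}2M+MJ\Sigma JM,\qquad\mathcal E(\Theta)=\tfrac{\sigma^2}2M+(I-MJ)\Sigma(I-JM).$$
Define
$$T=\delta J^{-1/2}\Theta J^{-1/2},\qquad D=T(I+T)^{-1},\qquad\Lambda=\tfrac2{\sigma^2}J^{1/2}\Sigma J^{1/2}.$$
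Then $0\preceq D\prec I$, and
$$\mathcal E(0)-\mathcal E(\Theta)=\tfrac{\sigma^2}2J^{-1/2}(D-D\Lambda D)J^{-1/2}. \tag{13}$$

**Convergence.** The equation $\bar S=\Theta^{-1}$ is equivalent to $\Lambda=g(T)$, where
$$g(u)=\frac{\alpha(1+u)^2}{u}-(1+u)=\frac\alpha u+2\alpha-1-(1-\alpha)u .$$
This is a decreasing bijection from $(0,\infty)$ to $\mathbb R$, with its zero at $\alpha/(1-\alpha)$. There is therefore exactly one solution $\Theta_*$, given by $T_*=g^{-1}(\Lambda)$. It satisfies $0\prec T_*\preceq\frac\alpha{1-\alpha}I$.

Moreover, $\bar S-\Theta^{-1}=\nabla\Phi$ for
$$\Phi(\Theta)=\alpha^{-1}\log\det(J+\delta\Theta)-\log\det\Theta-\delta^{-1}\operatorname{tr}(J\Sigma JM).$$
The bound
$$\Phi\ge(\alpha^{-1}-1)\log\det(J+\delta\Theta)+\log\det(\delta I+\kappa\Theta^{-1})-K$$
shows that $\Phi$ has compact sublevel sets in the positive definite cone. Its only critical point $\Theta_*$ is thus its minimizer.

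By Theorem 2(a), $\Theta_t$ eventually stays in a deterministic compact subset of that cone. Lemma 2 with a cutoff gives, for large $t$,
$$\Phi(\Theta)'=-\|\nabla\Phi\|_F^2+O(b)+\xi,$$
with $\xi$ negligible. Lemma 3 applies at every level $a>\Phi(\Theta_*)$, so $\Theta_t\to\Theta_*$. Lemma 2 then gives $\langle S(x-x^*)\rangle_t\to\mathcal E(\Theta_*)$.

**The inequality.** Put $\Lambda_1=\Lambda+(1-\alpha)I$. The matrices $T_*$ and $\Lambda$ commute, and $\Lambda=g(T_*)$ gives
$$D_*-D_*\Lambda D_*=(1-\alpha)T_*,\qquad T_*\Lambda_1=\alpha I+\alpha T_*-(1-\alpha)T_*^2\succeq\alpha I. \tag{14}$$
For any $0\preceq D\preceq I$, use $D^2\preceq D$ and complete the square:
$$D-D\Lambda D\preceq(2-\alpha)D-D\Lambda_1D\preceq\frac{(2-\alpha)^2}4\Lambda_1^{-1}\preceq\frac{(2-\alpha)^2}{4\alpha}T_* .$$
With (13) and (14), this proves (5). The maximum of the constant follows from
$$(2-\alpha)^2-8\alpha(1-\alpha)=(3\alpha-2)^2 .$$

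**Sharpness.** Choose $x^*$ with $\Lambda=se_1e_1^\top$, which is possible for every $p\ge1$. For $n\ge2$ and large $s$, choose a unit vector $u$ with $u^\top\Lambda u=\alpha/2$. Put $v=2\Lambda_1u/(2-\alpha)$. Then $u^\top v=1$ and $v^\top\Lambda_1^{-1}v=2/(2-\alpha)$.

The matrix $D=uu^\top$ is a limit of admissible matrices, and
$$v^\top(D-D\Lambda D)v=1-\alpha/2 .$$
As $s\to\infty$, one eigenvalue of $T_*$ tends to zero and the others equal $\alpha/(1-\alpha)$. By (14), $T_*\Lambda_1\to\alpha I$. Hence
$$(1-\alpha)v^\top T_*v\to\frac{2\alpha(1-\alpha)}{2-\alpha}.$$
The ratio of the two improvements tends to the constant in (5). ∎

### E. Proof of Theorem 4 and Corollary 1

The map $C\mapsto JC+CJ^\top$ is strongly monotone in the Frobenius inner product. For small $\varepsilon>0$, the map
$$C\mapsto\big(C-\varepsilon(JC+CJ^\top-R)\big)_+$$
is therefore a contraction. Its fixed points are exactly the solutions of (6). This is the standard existence and uniqueness argument; see [16] for more general $J$.

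Since $\Sigma=0$, we have $\bar G=J\bar S+\bar SJ^\top$. Put $\Delta=\bar S-C_*$, $E=\Theta^{-1}-\bar S$ and $F=\bar G-R$. By (6) and (10),
$$F=X_*+J\Delta+\Delta J^\top=\delta(\Theta E+E\Theta). \tag{15}$$
Consider
$$y=\delta\big(\operatorname{tr}(C_*\Theta^2)-2\operatorname{tr}\Theta\big).$$
By (7), the ridge terms contribute at most $K\sqrt b$ to $y'$. By (15), $2\delta\operatorname{tr}E=\operatorname{tr}(\Theta^{-1}F)$. Equations (8) and (9) thus give
$$y'\le-\operatorname{tr}((E+\Delta)F)+K\sqrt b+\xi,$$
with $\xi$ negligible. Pair $\Delta$ with the first expression in (15) and $E$ with the second. Since $\operatorname{tr}(\Delta X_*)=\operatorname{tr}(\bar SX_*)\ge0$,
$$y'\le-\mathcal D+K\sqrt b+\xi,\qquad \mathcal D:=2\kappa\|\Delta\|_F^2+2\delta\operatorname{tr}(E\Theta E). \tag{16}$$

**Claim 1.** By (7), $y\ge-K\sqrt{1+\tau}$. Integrating (16) gives $\langle\mathcal D\rangle_t\to0$, and so $\langle S\rangle_t\to C_*$.

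Let $u=\|\Theta^{-1}-C_*\|_F$. Since $\|E\|_F^2\le(\|C_*\|+u)\operatorname{tr}(E\Theta E)$, we have
$$\frac{u^2}{1+u}\le K\mathcal D. \tag{17}$$
The left side is convex and increasing in $u\ge0$. Jensen's inequality gives $\langle u\rangle_t\to0$.

**Claim 2.** If $C_*$ is singular, Claim 1 excludes bounded $\Theta$. If $C_*\succ0$, then $y$ differs by a constant from
$$\delta\operatorname{tr}\big(C_*(\Theta-C_*^{-1})^2\big).$$
By (17), $\mathcal D$ is bounded away from zero outside each neighborhood of $C_*^{-1}$. Lemma 3 and (16) give $\Theta_t\to C_*^{-1}$.

**Claim 3.** By (15), $\langle F\rangle_t\to X_*$. If $\int b\,d\tau<\infty$, then (7) and Kronecker's lemma give $\langle b(\Theta^2-\Theta)\rangle_t\to0$. Integrating (9) proves the claim.

**Corollary 1.** The matrix $C_0$ is the unique solution of $JC+CJ^\top=R$. If $C_0\succ0$, then $(C_0,0)$ solves (6). Conversely, $C_*\succ0$ forces $X_*=0$ and $C_*=C_0$. Claim 2 now gives the boundedness criterion. If $J=hI$, the pair $\big(R_+/(2h),\,R_+-R\big)$ solves (6). ∎
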